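# Smoothed Complexity of the k-Means Method with Must-Link and Cannot-Link Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard way to run k-means under Must-Link (ML) and Cannot-Link (CL) constraints is to alternate an optimal feasible assignment with an update of the centers. This iteration is known to converge. We show that its speed on Gaussian-perturbed data is governed by the size $q$ of the largest CL set. For every fixed $q$, with arbitrary ML sets, dimension, number of clusters and initial centers, it stops after polynomially many iterations with high probability. For large $q$ it can need $\exp(q^{\Omega(1)})$ iterations, even when the data are independent standard Gaussian points and the constraints are fixed in advance. Finally, one extra comparison per iteration restores a polynomial bound for disjoint CL sets of any size, provided that the members of each set have equal weights.

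**Key words:** constrained k-means; Must-Link (ML) and Cannot-Link (CL) constraints; smoothed analysis; average-case lower bound

## 1 Introduction

In constrained k-means[1], the points of an ML set must share a cluster, and the points of a CL set must lie in different clusters. For ML sets and Disjoint CL (DCL) sets, Jia et al.[2] gave an algorithm that seeds the centers and then iterates two steps. It assigns each DCL set by a minimum-cost matching, and it moves each center to the mean of its cluster. They proved convergence and observed short running times, but gave no bound on the number of iterations.

No good worst-case bound is possible, since the unconstrained method can already take exponential time[3]. The usual explanation of its practical speed is the theorem of Arthur, Manthey, and Röglin[4]: after a small Gaussian perturbation of the data, the number of iterations is polynomial, whatever the initial centers. We ask whether this explanation survives the constraints.

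**Contributions.** We prove three results.

- For DCL sets of size at most $q$ and noise level $\sigma$, the iteration stops after $(nd/\sigma)^{O(q^3)}$ rounds with high probability (Theorem 1). This also holds for overlapping CL constraints whose connected components have size at most $q$.
- With large DCL sets, independent Gaussian points admit initial centers from which it takes $\exp(q^{\Omega(1)})$ rounds (Theorem 2). No adversarial placement of the data is needed.
- A safeguarded iteration with the same fixed points is polynomial for every $q$, if the members of each DCL set have equal weights (Theorem 3).

Thus, for constant $\sigma$, $d\le n$ and $(\log n)^{C}\le q\le\sqrt n$, with $C$ a large constant, the smoothed number of iterations is $\exp(q^{\Theta(1)})$.

## 2 Related Work

Wagstaff et al.[1] assign constrained points greedily, which need not decrease the cost. Exact assignment steps use matchings for DCL sets[2,5] and binary programming for general constraints[6]. Our upper bound applies to both. We know of no published polynomial smoothed bound for them when $k$ is unrestricted.

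For unconstrained k-means, Arthur and Vassilvitskii[7] proved a smoothed bound polynomial in $n^k$ and $1/\sigma$, and Ref. [4] made it polynomial. From Ref. [4] we take the union bound over transition blueprints, the approximation of centers from the moved points, and the need to separate centers. That analysis uses the fact that each moved point improves its own cost. This fails under CL constraints, where one point can push another to a worse center. We instead analyze groups of moved points through a forest decomposition.

Michel and Scott[8] proved a superpolynomial smoothed lower bound for 3-FLIP local search, using random subset sums[9] to cancel the noise. We use the same idea. Their bound chooses the improving moves, whereas our iteration is deterministic and updates all sets at once, so many coupled quantities must be tuned together. Second-moment arguments for multidimensional subset sums appear in Ref. [10].

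Exponentially long runs of symmetric threshold networks are classical[11,12]. Our network follows the three-fold recursion of Ref. [8], with weights chosen to make its matrix positive semidefinite.

## 3 Preliminary

There are $n$ data points in $\mathbf R^d$ and $k\le n$ clusters. The following identity is standard.

**Lemma 1** If weighted points have total weight $W$ and mass center $\bar p$, then for every $c$,
$$\sum_p w_p\|p-c\|^2=\sum_p w_p\|p-\bar p\|^2+W\|\bar p-c\|^2 .$$

As in Ref. [2], we replace each maximal ML set by one point at its mass center, weighted by its size. Other points have weight 1. By Lemma 1, the cost of an assignment is, up to a constant, $\sum_p w_p\|p-c(p)\|^2$, where $c(p)$ is the center serving $p$.

The CL constraints form a graph on the weighted points. We call its connected components *blocks*. For DCL constraints, the blocks are the DCL sets and the remaining single points. Let $\alpha$ be the largest number of points of one block that may share a cluster. For DCL constraints, $\alpha=1$. We assume that a feasible assignment exists.

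In the *smoothed model*, an adversary fixes the constraints and $n$ points of $[0,1]^d$. Each point then receives independent noise $\mathcal N(0,\sigma^2I)$, where $0<\sigma\le1$. The vectors $w_pp$ are therefore independent spherical Gaussians with standard deviation at least $\sigma$. As in Ref. [4], the initial centers may depend on the perturbed data.

**Lemma 2** Let $x$ have independent Gaussian coordinates with standard deviations at least $\sigma$. Let $v_1,\dots,v_s$ be linearly independent vectors of norm at most $\sqrt n$. Write $x=x_0+\sum_j\lambda_jv_j$ with $x_0$ orthogonal to all $v_j$. Given $x_0$, the density of $(\lambda_1,\dots,\lambda_s)$ is at most $(\sqrt n/\sigma)^s$.

**Proof** The conditional law is Gaussian. The diagonal entries of its inverse covariance matrix are at most $n/\sigma^2$, so Hadamard's inequality bounds the determinant of that matrix by $(n/\sigma^2)^s$. ■

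## 4 Polynomial Bound for Small CL Sets

### 4.1 Iterative algorithm

Algorithm 1 is the iterative phase of Ref. [2], stopped when the assignment repeats. We discard empty clusters as in Ref. [4]. This preserves feasibility, because the current assignment does not use them.

**Algorithm 1 Constrained k-means iteration**

```
Input: Weighted points, CL constraints, and k initial centers.
1  repeat
2      Assign each block to the centers at minimum feasible cost;
3      Discard empty clusters;
4      Move each center to the mass center of its cluster;
5  until Step 2 leaves the assignment unchanged.
```

**Theorem 1** Suppose that every block has at most $q$ points. Let $0<\xi<1$ and $N=10nd/(\sigma\xi)$. With probability at least $1-\xi$, Algorithm 1 stops within $N^{O(q^3)}$ iterations for every choice of initial centers.

### 4.2 Proof of Theorem 1

Let $\mathcal E$ be the event that all data points have norm at most $N$. By Markov's inequality, it fails with probability at most $2nd/N^2\le\xi/50$.

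A *step* is a pair $(\mathcal A,\mathcal A')$ of distinct feasible assignments with the same set of nonempty clusters, such that $\mathcal A'$ is optimal for the mass centers $c_i$ of $\mathcal A$. Let $c_i'$ and $W_i'$ be the mass centers and cluster weights of $\mathcal A'$.

View each point that changes cluster as an arc from its old cluster to its new one. A *move* is a connected component, ignoring directions, of the arcs of one block. Performing or undoing a single move is feasible, because each cluster then meets the block as it does in $\mathcal A$ or in $\mathcal A'$. Hence the gain
$$g_\gamma=\sum_{p\in\gamma}w_p\left(\|p-c_{\mathrm{old}(p)}\|^2-\|p-c_{\mathrm{new}(p)}\|^2\right)$$
of every move $\gamma$ is nonnegative. By Lemma 1, the step decreases the cost by
$$\sum_\gamma g_\gamma+\sum_iW_i'\|c_i'-c_i\|^2. \tag{1}$$
Call the step *$\varepsilon$-slow* if this is at most $\varepsilon^2$. In such a step, every center moves by at most $\varepsilon$.

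We first show that the centers of a slow step are well separated.

**Lemma 3** Let $\delta=N^{-13\alpha}$. The probability that $\mathcal E$ holds and some $\delta$-slow step has $\|c_a-c_b\|<\delta$ for some $a\ne b$ is at most $2N^{-4}$.

**Proof** Almost surely, disjoint nonempty sets have different mass centers. Let $u$ be the unit vector along $c_a-c_b$, and let $z=(c_a+c_b)/2$. For each block $Y$ meeting the new clusters $A_a'$ or $A_b'$, put
$$v_Y=\sum_{p\in Y\cap A_a'}w_p(p-z)-\sum_{p\in Y\cap A_b'}w_p(p-z).$$
Exchanging the labels $a$ and $b$ within $Y$ is feasible and changes the cost by $2\langle v_Y,c_a-c_b\rangle$. Thus $\langle v_Y,u\rangle\ge0$. Moreover,
$$\sum_Yv_Y=W_a'(c_a'-z)-W_b'(c_b'-z)$$
has norm at most $2n\delta$. Therefore $0\le\langle v_Y,u\rangle\le2n\delta$ for every $Y$.

Suppose that there are at least $4d$ such blocks. Replace $u$ and $z$ by points of $\delta$-nets of the unit sphere and of the ball of radius $N$. There are at most $(N/\delta)^{2d}$ pairs of net points, and afterwards $|\langle v_Y,u\rangle|\le N^2\delta$. There are at most $N^{8\alpha d}$ ways to specify $Y\cap A_a'$ and $Y\cap A_b'$ for $4d$ blocks. For fixed choices, the $4d$ inequalities are independent, and each has probability at most $N^3\delta$. This case has probability at most $(N^{8\alpha+14}\delta^2)^d\le N^{-4}$.

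Otherwise, $A_a'$ and $A_b'$ each have fewer than $4\alpha d$ points, which leaves at most $N^{8\alpha d}$ choices. Their mass centers are within $3\delta$. For a fixed choice this has probability at most $(N\delta)^d$, so the total is again at most $N^{-4}$. ■

**Lemma 4** Let $q\ge\alpha$ and $\varepsilon=N^{-4080q^3}$. The probability that $\mathcal E$ holds and there is an $\varepsilon$-slow step whose moves each have at most $q$ arcs is at most $3N^{-2}$.

**Proof** By Lemma 3, it suffices to consider steps whose centers are pairwise at least $\delta$ apart. The *blueprint* of a step lists its moved points with their old and new cluster labels. At most $N^{3qt}$ blueprints have $t$ moves. Fix one. We show that, under $\mathcal E$, it is realized by such a step with probability at most $\rho^\tau$, where
$$\rho=N^{-1000q^3},\qquad \tau=\frac{t}{200q^2}.$$
This suffices, since $\sum_{t\ge1}N^{3qt}N^{-5qt}\le2N^{-2}$.

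*Eliminating the centers.* For a set $J$ of moves, let $D_i^J$ be the sum of $w_pp$ over its arcs entering cluster $i$, minus the same sum over its arcs leaving $i$. Define $\Delta_i^J$ in the same way with $w_p$ in place of $w_pp$. We omit $J$ when it contains all moves. Expanding the gains gives
$$\sum_{\gamma\in J}g_\gamma=\sum_i\left(2\langle c_i,D_i^J\rangle-\Delta_i^J\|c_i\|^2\right). \tag{2}$$
Also $D_i-\Delta_ic_i=W_i'(c_i'-c_i)$, so
$$\|D_i-\Delta_ic_i\|\le n\varepsilon. \tag{3}$$

Call a cluster touched by a move *balanced* if $\Delta_i=0$. Let $b$ be their number, and let $\mathcal B$ be the event that $\|D_i\|\le n\varepsilon$ for all of them.

The forms $D_i$ are rows of the incidence matrix of a directed graph without isolated vertices. Hence at least $b/2$ of the balanced rows are linearly independent. Choose a nonsingular square submatrix on these rows, and condition on the variables outside it. Its determinant is a nonzero integer, so
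$$\Pr[\mathcal B]\le(N\varepsilon)^{bd/2}. \tag{4}$$
If $b>\tau$, this is at most $\rho^\tau$. Assume from now on that $b\le\tau$.

Let $\eta=N^2\sqrt\varepsilon$. For a touched cluster that is not balanced, put $\tilde c_i=D_i/\Delta_i$. For a balanced cluster, let $\tilde c_i$ be a nearest point to $c_i$ in a fixed $\eta$-net of the ball of radius $N$. By Formula (3), $\|\tilde c_i-c_i\|\le\eta$ in both cases.

Let $\tilde g_J$ be the right side of Eq. (2) evaluated at $\tilde c$. Each squared distance changes by at most $5N\eta$, and the total weight is at most $n$. Therefore
$$|\tilde g_J|\le2N^2\eta\ \text{ for all }J,\qquad \|\tilde c_i-\tilde c_j\|\ge\delta/2\ \text{ for }i\ne j. \tag{5}$$

There are at most $(3N/\eta)^{bd}$ choices of net points, and this number times the bound in Formula (4) is at most 1. So we fix the net points and show that Formula (5) has probability at most $\rho^\tau$ given $\mathcal B$. We do this by applying Lemma 2 to the coordinates of the vectors $w_pp$, along directions that leave every balanced $D_i$ unchanged.

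Scan the moves in any order. Call a move *closing* if two of its clusters are already connected by earlier nonclosing moves. Let $r$ be the number of closing moves.

*Case 1: $r>\tau$.* For each closing move $\gamma$, fix two such clusters $i,j$. By Formula (5), $\tilde c_i$ and $\tilde c_j$ differ by at least $\delta/(2d)$ in some coordinate. We take a union bound over the $d^r$ choices of these coordinates.

Follow a path from $i$ to $j$ in $\gamma$, and return by a path in the nonclosing moves. In the chosen coordinate, add $\lambda_\gamma$ to $w_pp$ on forward arcs and subtract it on backward arcs. These $r$ directions are linearly independent. They fix every total $D_l$, and hence every $\tilde c_l$.

Among the gains of closing moves, $\lambda_\gamma$ affects only $\tilde g_{\{\gamma\}}$. It does so linearly, with slope at least $\delta/d$ in absolute value. Thus Formula (5) confines each $\lambda_\gamma$ to an interval of length at most $4N^2\eta d/\delta$. By Lemma 2, the probability is at most
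$$\left(4d^2N^3\eta/\delta\right)^r\le\rho^r\le\rho^\tau .$$

*Case 2: $r\le\tau$.* The incidence graph of clusters and nonclosing moves is a forest. A cluster is *private* to a set $J$ of moves if it is not balanced and all moves touching it belong to $J$. Call $J$ *good* if it is connected and touches at least three private clusters. We find at least $\tau$ disjoint good sets.

Mark the balanced clusters and the clusters of closing moves. A move touches at most $q+1$ clusters, so the number of marks is $\mu\le(q+2)\tau$.

Root each tree at a cluster. While possible, choose a lowest cluster $v$ with at least six remaining moves below it. Each branch at $v$ has at most $1+5q$ moves. Remove a minimal collection of branches containing at least six moves, keeping $v$. Call the removed moves a *chunk*, and call $v$ a *cut cluster*.

A chunk is connected and has at most $11q$ moves. It has at least six clusters below $v$, and these lower clusters are distinct for different chunks. A lower cluster that is neither marked nor cut is private to its chunk.

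Let $h$ be the number of chunks, and let $h'$ be the number of original trees with one to five moves. Each tree retains at most five moves, so $t-r\le16q(h+h')$.

A chunk that is not good has at least four marked or cut lower clusters, and there are at most $h$ cut clusters. A small tree without marks is good unless it has just two clusters $i,j$. In that event $D_i=-D_j$ and $\Delta_i=-\Delta_j$, so $\tilde c_i=\tilde c_j$ and Formula (5) is impossible. We may therefore assume that the number of good sets is
$$s\ge\frac34(h+h')-\mu\ge\frac{3(t-r)}{64q}-(q+2)\tau\ge\tau .$$

In each good set $J$, choose private clusters $i,j$ with $\Delta_i\Delta_j>0$. Along a path from $i$ to $j$ in $J$, change the first coordinate of $w_pp$ by $\pm\lambda_J$ as before. Among the totals, only $D_i$ and $D_j$ change, and the gains of the other good sets are unaffected.

A private cluster $l$ contributes $\|D_l\|^2/\Delta_l$ to $\tilde g_J$. Hence $\tilde g_J$ is a quadratic in $\lambda_J$ whose leading coefficient $1/\Delta_i+1/\Delta_j$ has absolute value at least $2/n$. A quadratic with leading coefficient $a$ lies in $[-\theta,\theta]$ on a set of length at most $4\sqrt{\theta/|a|}$. So Formula (5) confines each $\lambda_J$ to a set of length at most $N^2\sqrt\eta$. By Lemma 2, the probability is at most $(N^3\sqrt\eta)^s\le\rho^\tau$. ■

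We can now prove Theorem 1. With probability at least $1-\xi/50-3N^{-2}\ge1-\xi$, the event $\mathcal E$ holds and no step is $\varepsilon$-slow. After the first iteration, the cost is at most $4nN^2\le N^3$. At most $k$ iterations discard a cluster. Every other iteration, apart from the first and last, is a step. The total is at most $N^3/\varepsilon^2+k+2=N^{O(q^3)}$. ■

## 5 Counterexample for Large CL Sets

We now show that the dependence on $q$ cannot be removed, even for entirely random data.

**Theorem 2** There is an absolute integer constant $C$ with the following property. Let $d=3m^3$, $q=m^C$ and $q^2\le n\le e^m$. Fix any family of DCL sets of size at most $q$, at least $q$ of which have size exactly $q$, and no ML sets. Draw the $n$ points independently from $\mathcal N(0,\sigma^2I_d)$. With probability tending to 1 as $m\to\infty$, there are $k=k(n,m)$ initial centers from which Algorithm 1 performs at least $3^m$ iterations.

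For $n=q^2$ this is $\exp(n^{\Omega(1)})$ iterations.

The proof has three parts. We construct a slow threshold network. We then show that selecting among many Gaussian candidates can cancel the noise in a prescribed subspace. Finally, the initial centers make this selection, and the matchings simulate the network.

### 5.1 A slow network

**Lemma 5** Let $\nu=6m+2$. There are vectors $u_0,\dots,u_{\nu-1}\in\mathbf R^\nu$ of norm at most 1, with Gram matrix $G$, and a state $x(0)\in\{\pm1\}^\nu$ with the following property. The iteration $x(\tau+1)=\operatorname{sign}(Gx(\tau))$ changes the state in each of its first $3^m$ steps. Throughout, every entry of $Gx(\tau)$ has absolute value at least $100^{-7m-2}$.

**Proof** Let $\lambda=1/100$, and call the coordinates *gates*. Write $(\ell,r)$ for gate $6(\ell-1)+r$, where $1\le\ell\le m$ and $1\le r\le6$. The last gate, $6m+1$, serves as both $(m+1,1)$ and $(m+1,6)$. Put $G_{jj}=\lambda^j$, and give $G$ the following symmetric off-diagonal entries.

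- If $j$ is $(1,1)$, $(\ell,3)$ or $(\ell,5)$, join it to $j-1$ with weight $2\lambda^j$. Its *input* is $x_{j-1}$.
- Join $j=(\ell+1,1)$ to $(\ell,1),(\ell,3),(\ell,5)$ with weights $2\lambda^j,-2\lambda^j,2\lambda^j$. Its input is $x_{(\ell,1)}-x_{(\ell,3)}+x_{(\ell,5)}$.
- If $j$ is $(\ell,2)$ or $(\ell,4)$, join it to $j-1$ with weight $\lambda^j+2\lambda^{j+1}$. Join $j=(\ell,6)$ to $j-1$ with weight $\lambda^j$.
- Join $(\ell+1,6)$ to $(\ell,2),(\ell,4),(\ell,6)$ with weights $\epsilon_\ell,-\epsilon_\ell,\epsilon_\ell$, where $\epsilon_\ell=\lambda^{7m+2-\ell}$.

Each row has at most five off-diagonal entries, and each satisfies $|G_{ij}|\le\sqrt{G_{ii}G_{jj}}/5$. After scaling to unit diagonal, $G$ is diagonally dominant. It is therefore a Gram matrix.

Gate 0 never changes. An odd gate $j$ takes the sign of its input, since the input term has absolute value at least $2\lambda^j$ and the other terms total at most $1.1\lambda^j$. An even gate that agrees with its predecessor keeps its value.

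Suppose that an even gate $(\ell,r)$ disagrees with its predecessor and, if $r<6$, agrees with its successor. Then its large terms cancel. It takes the value $x_{(\ell+1,6)}$ if $r\in\{2,6\}$, and the opposite value if $r=4$. For $r=6$ we use $\epsilon_\ell=100\epsilon_{\ell-1}$. In all these cases the stated margin holds, and only these cases occur below.

If all gates of levels $\ge\ell$ agree with the input of $(\ell,1)$, they remain unchanged. We claim that if they all equal $-s$ and this input is held at $s$, then they all equal $s$ after some number $T_\ell$ of steps, with $(\ell,6)$ changing only in the last step.

This holds with $T_{m+1}=1$. For $\ell\le m$, gate $(\ell,1)$ changes first, which makes the input of the next level $s$. That level runs for $T_{\ell+1}$ steps, and then $(\ell,2)$ changes. Next $(\ell,3)$ changes, the next level runs back to $-s$, and $(\ell,4)$ changes. Finally $(\ell,5)$ changes, the next level runs to $s$, and $(\ell,6)$ changes. Thus $T_\ell=3(T_{\ell+1}+2)$.

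Start with gate 0 equal to $+1$ and all other gates equal to $-1$. The run has $T_1\ge3^m$ steps. ■

### 5.2 Cancelling the noise

**Lemma 6** Let $P$ be an orthogonal projection on $(\mathbf R^d)^J$ whose diagonal $d\times d$ blocks have trace at most $\kappa$. Let $\|z\|\le1$ and $K\ge2J$, and let $0<\theta\le1/2$ satisfy $\kappa(1+\ln(1/\theta))\le1$. For each of the $J$ positions, draw $K$ independent standard Gaussian candidates. With probability at least $1-16J/K$, one can select a candidate in each position so that the resulting vector $X$ satisfies
$$\|P(X-z)\|\le2\sqrt{Jd\theta}.$$

**Proof** Let $R$ be the rank of $P$, and put $F(X)=\exp(-\|P(X-z)\|^2/(2\theta^2))$ and $s=1+\theta^2$. For any fixed selection,
$$E[F(X)]=(\theta^2/s)^{R/2}e^{-\|Pz\|^2/(2s)}\ge\tfrac12(\theta/2)^R .$$

Let $X,X'$ be selections that use the same candidate in exactly the positions of a set $S$. The cross-covariance of $PX$ and $PX'$ is $PI_SP$, where $I_S$ projects onto these positions. Its eigenvalues $\lambda_i$ on the range of $P$ lie in $[0,1]$ and sum to at most $\kappa|S|$. Let $\zeta_i$ be the coordinates of $Pz$ in an orthonormal eigenbasis. Gaussian integration gives
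$$\frac{E[F(X)F(X')]}{E[F(X)]^2}=\prod_i\left(1-\frac{\lambda_i^2}{s^2}\right)^{-1/2}\exp\left(\frac{\zeta_i^2\lambda_i}{s(s+\lambda_i)}\right).$$
The function $-\frac12\ln(1-\lambda^2/s^2)$ is convex, vanishes at 0, and is at most $\ln(1/\theta)$ at 1. Also $|\zeta_i|\le1$. The product is therefore at most $\exp(\kappa|S|(1+\ln(1/\theta)))\le e^{|S|}$.

Let $\bar F$ be the average of $F$ over all selections. Then
$$E[\bar F^2]/E[\bar F]^2\le\left(1+(e-1)/K\right)^J\le1+4J/K .$$
By Chebyshev's inequality, $\bar F\ge E[\bar F]/2$ with probability at least $1-16J/K$. In that event some selection has $F(X)\ge(\theta/2)^R/4$, and so
$$\|P(X-z)\|^2\le2\theta^2\left(R\ln(2/\theta)+\ln4\right)\le4Jd\theta .\qquad ■$$

### 5.3 Proof of Theorem 2

By scaling, assume $\sigma=1$. Take $m$ large and put
$$L=2m^3,\qquad t=2m^5,\qquad K=m^{10},\qquad M=320\sqrt{\ln m}.$$
Choose $\nu t$ DCL sets $Y_{j,a}$ of size $q$, indexed by gates $j$ and $a\in\{1,\dots,t\}$. Let $s_a=(-1)^a$.

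*The geometry.* Index the first $L$ unit vectors of $\mathbf R^d$ cyclically, and define
$$\mu_i=M(e_i+e_{i+1}),\qquad c_i^0=\tfrac12(\mu_{i-1}+\mu_i),\qquad v_i=\tfrac12(e_{i-1}+e_i-e_{i+1}-e_{i+2}).$$
Then $v_i$ is a unit vector orthogonal to $\mu_i$, and $c_i^0-c_{i+1}^0=Mv_i$. Let $H_i$ multiply $v_i$ by $1/L$ and fix its orthogonal complement.

We regard $\mu,c^0,v$ as elements of $(\mathbf R^d)^L$, and let $H$ act by $H_i$ in position $i$. Define the shift $(\Pi p)_{i+1}=p_i$ and put $S_\pm=(I\pm\Pi)/2$. Then
$$c^0=S_+\mu,\qquad\langle S_-\mu,c^0\rangle=0,\qquad S_-^{\mathsf T}c^0=Mv/2 .$$

Identify $\mathbf R^\nu$ with $\nu$ further coordinates of $\mathbf R^d$. Let $\mathcal U$ consist of the vectors $((-1)^iu/\sqrt L)_i$ with $u\in\mathbf R^\nu$. Let $U_j\in\mathcal U$ correspond to the vector $u_j$ of Lemma 5, so that $\langle U_i,U_j\rangle=G_{ij}$. The space $\mathcal U$ is orthogonal to $S_\pm\mu$ and $v$. It is fixed pointwise by $S_-$, $S_-^{\mathsf T}$ and $H$. Put $V=\mathcal U+\mathbf Rv$, and note that $HV=V$.

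*Finding candidates.* In each $Y_{j,a}$ and for each $i$, we extract $K$ points with law $\mathcal N(\mu_i,H_i^2)$ by rejection sampling.

The density ratio $f(x)$ of this law to $\mathcal N(0,I)$ is at most $Le^{\langle\mu_i,x\rangle}$. Under the target law, it exceeds $\Lambda=Le^{3M^2}$ with probability at most $e^{-M^2/4}$. For each candidate, reserve a separate batch of $\lceil m\Lambda\rceil$ points. Accept a point $x$ with probability $f(x)/\Lambda$ if $f(x)\le\Lambda$, and take the first accepted point. A batch fails with probability at most $e^{-m/2}$.

Since $\Lambda=m^{O(1)}$, the batches fit into $q$ points if $C$ is large. There are $O(m^{19})$ candidates in all. Up to total variation distance $o(1)$, they therefore have the form $\mu_i+H_ig$ with independent standard Gaussians $g$.

Gaussian tail bounds and $n\le e^m$ show that, with probability $1-o(1)$:

- every candidate has $\|g\|_\infty\le M/40$, and hence $\|H_ig\|_\infty\le M/20$;
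- every data point has squared norm in $[0.99d,1.01d]$;
- any two data points have squared distance at least $1.9d$.

*Selecting candidates.* Fix $j$. Apply Lemma 6 to the $J=tL$ positions $(a,i)$, with target $z=(s_aU_j/t)_a$ and $\theta=e^{-m^{3/2}}$. Let $Q$ project $\mathbf R^t$ onto the span of the all-ones vector and $(s_a)_a$, and let $P_V$ project onto $V$. Use
$$P=Q\otimes I+(I-Q)\otimes P_V .$$
The diagonal entries of $Q$ equal $2/t$. The space $V$ has an orthonormal basis of $\nu+1$ vectors, each of whose $L$ components has norm $L^{-1/2}$. So we may take $\kappa=2d/t+(\nu+1)/L\le7/m^2$.

The total failure probability over all $j$ is at most $16\nu tL/K=o(1)$. We obtain selected points
$$p_{j,a}=\mu+s_aU_j/t+r_{j,a}\in(\mathbf R^d)^L .$$
Since $H$ is a symmetric contraction that preserves $V$ and fixes $U_j$, the errors satisfy
$$\Big\|\sum_ar_{j,a}\Big\|\le\beta,\qquad\Big\|\sum_as_ar_{j,a}\Big\|\le\beta,\qquad\|P_Vr_{j,a}\|\le\beta, \tag{6}$$
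where $\beta=2\sqrt{tJd\theta}=e^{-\Omega(m^{3/2})}$.

*Encoding a state.* Give each unselected data point its own cluster. There are $L$ further *active* clusters, so $k=n-\nu tL+L$.

A set $Y_{j,a}$ has orientation $+1$ if its $i$-th selected point is in active cluster $i$ for every $i$. It has orientation $-1$ if that point is in active cluster $i+1$ for every $i$. For $x\in\{\pm1\}^\nu$, let $\mathcal A(x)$ be the assignment in which $Y_{j,a}$ has orientation $s_ax_j$. Its active mass centers are
$$c=\frac1{\nu t}\sum_{j,a}(S_++s_ax_jS_-)p_{j,a}.$$
By Formula (6),
$$\|c-c^*\|\le\beta,\qquad\text{where }\ c^*=c^0+\frac1{\nu t}\sum_jx_jU_j. \tag{7}$$
In particular, $\|c-c^0\|\le2/t$.

*Only two matchings compete.* Call the center located at an unselected point *preferred* by that point. Call active centers $i$ and $i+1$ preferred by a selected point in position $i$.

Every data point has squared distance in $[0.9d,1.1d]$ from every active center, and at least $1.9d$ from every other data point. Now consider a selected point in position $i$ and the centers $c^0$, which all have the same norm. Its two preferred costs differ by
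$$2M|\langle g,v_i\rangle|/L\le M^2/(10L).$$
We have $\langle\mu_i,c_l^0\rangle=1.5M^2$ for preferred $l$, and $\langle\mu_i,c_l^0\rangle\le0.5M^2$ otherwise. Also $|\langle H_ig,c_l^0\rangle|\le0.1M^2$. Thus any other active center costs at least $1.6M^2$ more. Replacing $c^0$ by $c$ changes each cost by $O(\sqrt d/t)=o(1/L)$.

Consequently, using a center that is not preferred loses at least $M^2$. All choices between preferred centers in one set together gain at most $M^2/5$. An optimal matching therefore uses only preferred centers. On the selected points, the preferred edges form one even cycle, whose two perfect matchings are the two orientations.

*The simulation.* Orientation $+1$ is strictly better for $Y_{j,a}$ exactly when $\langle S_-p_{j,a},c\rangle>0$. We have $S_-^{\mathsf T}c^*\in V$, and both $c^*$ and $p_{j,a}$ have norm $m^{O(1)}$. Formulas (6) and (7) therefore give
$$\langle S_-p_{j,a},c\rangle=\frac{s_a(Gx)_j}{\nu t^2}\pm m^{O(1)}\beta .$$
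Along the run of Lemma 5, the first term has absolute value at least $e^{-O(m)}$ and dominates the error. The unique optimal assignment is thus $\mathcal A(\operatorname{sign}(Gx))$.

Starting from the mass centers of $\mathcal A(x(0))$, Algorithm 1 follows the network for at least $3^m$ iterations. ■

**Remark** In the smoothed model, $k$ need not be close to $n$. Let $\sigma\le1/10$, and take the instance above with $q^2$ points. Add unconstrained points based at $(1,\dots,1)$, keeping $n\le e^m$, and give them one extra center. With high probability all noise vectors have norm at most $0.11\sqrt d$, so the two groups never interact. Choosing $m=\lceil\ln^2n\rceil$ gives superpolynomially many iterations with $k$, $d$ and $q$ all polylogarithmic in $n$.

## 6 Safeguarded Algorithm with Fast Convergence

In the counterexample, long moves in different DCL sets have almost exactly opposite effects on the centers. Any one of these moves would make substantial progress alone. Algorithm 2 uses this observation.

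**Algorithm 2 Safeguarded iteration for DCL constraints**

```
Input: Weighted points, DCL sets, and k initial centers.
1  Perform one iteration of Algorithm 1, obtaining assignment A;
2  Compute an optimal assignment A' for the mass centers of A;
3  if A' = A then return A;
4  if some move from A to A' has at least two arcs then
5      Obtain A'' from A by performing only that move;
6      if A'' costs less than A' (each with its own mass centers)
           then A' <- A'';
7  A <- A'; discard empty clusters; go to Step 2.
```

The stopping condition is that of Algorithm 1, and the safeguard takes $O(nd)$ additional time per iteration.

**Theorem 3** Suppose that the points within each DCL set have equal weights. This holds, for example, if no ML set meets a DCL set. With probability at least $1-\xi$, Algorithm 2 stops within $N^{O(1)}$ iterations for every choice of initial centers. The exponent does not depend on the sizes of the DCL sets.

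**Proof** Here $\alpha=1$, so Lemma 4 applies with $q=1$. With probability at least $1-\xi/2$, the event $\mathcal E$ holds and every step whose moves are single arcs decreases the cost by at least $N^{-8160}$. By a union bound on first coordinates, with probability at least $1-1/N$ any two weighted points are at least $N^{-4}$ apart.

For DCL constraints, every move is a directed path or cycle. If it has at least two arcs, some cluster loses a point $p$ and gains a point $p'$ of the same weight. When only this move is performed, its gain is nonnegative. By Lemma 1, updating that cluster's center decreases the cost by at least $\|p-p'\|^2/n\ge N^{-9}$. Algorithm 2 does at least as well.

Thus every iteration decreases the cost by at least $N^{-8160}$, except for the first, the last, and at most $k$ that discard clusters. The cost after the first iteration is at most $N^3$, and the theorem follows. ■

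## 7 Conclusion

The smoothed efficiency of k-means survives arbitrary ML sets and CL sets of bounded size. Large CL sets destroy it, even on independent Gaussian data, and a simple safeguard restores it when weights within each set are equal.

Our upper bounds hold with high probability, and we do not prove a polynomial bound on the expectation. The lower bound chooses the initial centers after seeing the data, so it leaves open the behavior of Algorithm 1 under k-means++ seeding when $q$ is large. All three theorems concern the time needed to reach a fixed point and give no approximation ratio for that point.

## References

[1] K. Wagstaff, C. Cardie, S. Rogers, and S. Schrödl, Constrained k-means clustering with background knowledge, in *Proc. 18th Int. Conf. Machine Learning*, 2001, pp. 577–584.

[2] C. Jia, L. Guo, K. Liao, and Z. Lu, Efficient algorithm for the k-means problem with must-link and cannot-link constraints, *Tsinghua Science and Technology*, vol. 28, no. 6, pp. 1050–1062, 2023.

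[3] A. Vattani, k-means requires exponentially many iterations even in the plane, *Discrete Comput. Geom.*, vol. 45, no. 4, pp. 596–616, 2011.

[4] D. Arthur, B. Manthey, and H. Röglin, Smoothed analysis of the k-means method, *J. ACM*, vol. 58, no. 5, article 19, 2011; preliminary version arXiv:0904.1113.

[5] H. Ding and J. Xu, A unified framework for clustering constrained data without locality property, in *Proc. 26th ACM-SIAM Symp. Discrete Algorithms*, 2015, pp. 1471–1490.

[6] P. Baumann, A binary linear programming-based k-means algorithm for clustering with must-link and cannot-link constraints, in *Proc. IEEE Int. Conf. Industrial Engineering and Engineering Management*, 2020, pp. 324–328.

[7] D. Arthur and S. Vassilvitskii, Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method, *SIAM J. Comput.*, vol. 39, no. 2, pp. 766–782, 2009.

[8] L. Michel and A. Scott, Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut, arXiv:2310.19594, 2024.

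[9] G. S. Lueker, Exponentially small bounds on the expected optimum of the partition and subset sum problems, *Random Struct. Algorithms*, vol. 12, no. 1, pp. 51–62, 1998.

[10] L. Becchetti, A. da Cunha, A. Clementi, F. d'Amore, H. Lesfari, E. Natale, and L. Trevisan, On the multidimensional random subset sum problem, arXiv:2207.13944, 2022.

[11] A. Haken and M. Luby, Steepest descent can take exponential time for symmetric connection networks, *Complex Systems*, vol. 2, pp. 191–196, 1988.

[12] E. Goles and S. Martínez, Exponential transient classes of symmetric neural networks for synchronous and sequential updating, *Complex Systems*, vol. 3, pp. 589–597, 1989.
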